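# Envy-Freeness: from Splitting to Logarithmically Many Sales

Claude

*Autonomous unpublished manuscript*

## Abstract

The Adjusted Winner method reaches envy-freeness by splitting a resource. When splitting is impossible, resources can be sold and the revenue shared, but a sale may recover only an $\alpha$ fraction of the resource's highest utility. We ask how many sales guarantee exact envy-freeness for $n$ agents with additive utilities. The best previous guarantee is $O(n/\alpha)$. We prove that $O(n^2\ell\log(n\ell))$ sales suffice, where $\ell=\log(n/\alpha)$, regardless of the number of resources. For sufficiently small $\alpha\le n^{-n}$, we show that $\Omega(n^2\log(1/\alpha)/\log n)$ sales can be necessary, although $n-1$ splits always suffice. For each fixed $n\geq2$, the answer is $\Theta(\log(1/\alpha))$ as $\alpha\to0$. We also give a randomized algorithm that sells $\tilde O(n^3\ell^2)$ resources, in expected time polynomial in the input size and $1/\alpha$. Finally, $(n/\eta)^{O(1)}\ell^2$ sales suffice for an envy-free plan that is Pareto optimal up to a factor $1+\eta$ among all divisions of the unsold resources and the revenue.

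## 1 Introduction

The *Adjusted Winner* (AW) method [8] divides resources between two agents in an envy-free, equitable and Pareto-optimal way, provided that one resource may be split. For $n$ agents, $n-1$ splits suffice for envy-freeness and Pareto optimality [22]. Bredereck, Sun, Briman and Talmon [9] observe that splitting is often unrealistic. They propose to sell some resources instead, subject to a budget, and they show that an envy-free plan may then fail to exist. This raises a basic question about their proposal: *how many sales does it take to do the work of the splits?*

**Revenue from Selling.** The answer depends on the market, since urgent sales and sales of heirlooms recover little of a resource's worth. We assume that each resource sells for at least an $\alpha$ fraction of the highest utility that an agent assigns to it. The natural strategy is to sell until the revenue covers the subsidies known to remove envy [10]. This takes about $n/\alpha$ sales, so it doubles in cost whenever prices halve.

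**Selling as Removal.** A sale also removes a resource from the dispute, and this effect turns out to be much stronger. Removing a few well-chosen resources makes the remaining envy exponentially small. The revenue of a single sale then covers it.

**Our contributions.** Let $\sigma(n,\alpha)$ be the number of sales needed for exact envy-freeness in the worst case, over instances with $n\ge2$ additive agents. Write $L=\log(1/\alpha)$ and $\ell=\log(n/\alpha)$. Logarithms are binary.

1. For $L\ge64$, we prove $\sigma(n,\alpha)=\Omega\big(nL\cdot\min\{n/\log n,\ L/\log^2L\}\big)$ (Theorem 1).
2. We prove $\sigma(n,\alpha)=O\big(\min\{n^2\ell\log(n\ell),\ n^4\ell\}\big)$ (Theorem 2).
3. A randomized algorithm finds an envy-free plan with $O(n^3\ell^2\log^3(n\ell))$ sales. Its expected running time is polynomial in the input size and $1/\alpha$ (Theorem 3).
4. With $(n/\eta)^{O(1)}\ell^2$ sales, there is an envy-free plan that is Pareto optimal and maximizes Nash welfare up to a factor $1+\eta$. Both guarantees are relative to the chosen set of sold resources (Theorem 4).

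The first two results give $\sigma(n,\alpha)=\Theta(L)$ for fixed $n$ and $\alpha\to0$. For $L\ge\max\{64,n\log n\}$ they give
$$\Omega\!\left(\frac{n^2L}{\log n}\right)\le\sigma(n,\alpha)\le O(n^2L\log L).$$
For two agents, envy-freeness needs $(1+o(1))L$ sales, whereas equitability can need $\Omega(1/\alpha)$ (Propositions 1 and 2). Thus the two fairness guarantees of AW come apart once splitting is replaced by selling.

## 2 Related Work

**Resource Sale.** Karp, Kazachkov and Procaccia [19] and Bilò, Markakis and Vinci [5] study the welfare of envy-free divisions with sales. Feige and Gafni [15] study share guarantees and relaxations of envy-freeness. Bredereck et al. [9] optimize equitability for two agents under a selling budget, and they name Pareto optimality and Nash welfare as directions for further work.

**Convertible Resources.** The closest results are due to Luan, Li and Bei [21]. In their model a resource can be *converted*: it becomes divisible and retains an $\alpha$ fraction of each agent's utility. They prove that $n\lceil1/\alpha\rceil$ conversions suffice for envy-freeness. They also prove that $\big(\frac{\ln(1/\alpha)}{1-\alpha}+o(1)\big)n$ can be necessary for fixed $\alpha$ and growing $n$, and they leave the gap open. Theorems 1 and 2 hold in their model as well (Corollary 1). Hence neither $n/\alpha$ nor $n\log(1/\alpha)$ is the right order in general.

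**Subsidies and Donation.** Halpern and Shah [16] characterize the allocations that money can make envy-free. Brustle et al. [10] show that $n-1$ times the largest utility of a resource is enough money. Consequently, selling the $\lceil(n-1)/\alpha\rceil$ most valued resources suffices. Kawase et al. [20] turn bounded envy into bounded payments, and Lemma 1 is a variant of their observation. Donating fewer than $n$ resources yields envy-freeness up to any resource [12], but the remaining envy need not be small.

**Equal Sums.** The use of sunflowers to find disjoint sets with equal sums goes back to Erdős and Sárközy [14]; see also [1, 11, 17]. Lemma 2 combines this idea with linear-algebraic rounding in the style of Beck and Fiala [3]. The direct search behind that lemma takes time exponential in $n$, so our algorithm uses a different argument.

## 3 Preliminaries

### 3.1 Framework

**Definition 1 (Instance and plan).** An instance with *recovery rate* $\alpha\in(0,1]$ consists of $n\ge2$ agents, a finite set $R$ of indivisible resources, nonnegative additive utilities $u_1,\dots,u_n$, and additive prices $p$ with
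$$p(r)\ge\alpha\max_i u_i(r)\qquad\text{for all }r\in R.$$
A *plan* is a partition $\langle S_0,S_1,\dots,S_n\rangle$ of $R$ together with payments $q_1,\dots,q_n\ge0$ that sum to $p(S_0)$. The resources in $S_0$ are sold, and Agent $i$ has welfare $W_i=u_i(S_i)+q_i$.

**Definition 2 (Fairness).** A plan is *envy-free* if $W_i\ge u_i(S_j)+q_j$ for all $i,j$. It is *equitable* if all $W_i$ are equal. Disjoint bundles $A_1,\dots,A_n$ *have envy at most* $\varepsilon$ if $u_i(A_i)\ge u_i(A_j)-\varepsilon$ for all $i,j$.

**Definition 3 (Number of sales).** $\sigma(n,\alpha)$ is the least $B$ such that every instance with $n$ agents and recovery rate $\alpha$ has an envy-free plan with $|S_0|\le B$.

In the terminology of [9], $\sigma(n,\alpha)$ is the smallest budget that always suffices under unit selling costs.

**Remark.** In all upper bounds we may assume that some utility is positive, since otherwise nothing needs to be sold. We scale utilities and prices together so that $\max_{i,r}u_i(r)=1$, and we let $r^*$ be a resource attaining this maximum. Then $p(r^*)\ge\alpha$.

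### 3.2 Fairness Analysis

The case of two agents already shows the effect of removal.

**Proposition 1.** *We have $\lfloor L\rfloor\le\sigma(2,\alpha)\le L+\log(L+1)+4$. The plan in the upper bound can be chosen Pareto optimal among the plans with the same $S_0$.*

*Proof.* For the lower bound, take identical utilities $u$ with values $1,2,\dots,2^{\lfloor L\rfloor-1}$, and set $p=\alpha u$. The revenue is below $1$, so envy-freeness forces $u(S_1)=u(S_2)$. All subset sums are distinct, hence $S_1=S_2=\emptyset$.

For the upper bound, sell $r^*$ and let $K=\lceil L+\log(L+1)\rceil+3$. Then $2^K>K/\alpha+1$. Hence any $K$ resources have two distinct subsets whose $u_1$-values differ by at most $\alpha$. Removing their intersection makes them disjoint.

Extract such pairs until fewer than $K$ resources remain, and sell the remainder. Build two bundles by always adding the larger side of a pair to the currently smaller bundle, as measured by $u_1$. The bundles differ by at most $\alpha$, so Agent 1 can equalize them with the revenue. Agent 2 then chooses.

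For two agents, envy-freeness is equivalent to $W_i\ge\frac12\big(u_i(R\setminus S_0)+p(S_0)\big)$ for both $i$. It therefore survives Pareto improvements that keep $S_0$ fixed. ∎

**Proposition 2.** *For $\alpha\le1/20$, there is a two-agent instance with $u_1(R)=u_2(R)$ in which every equitable plan sells $\Omega(1/\alpha)$ resources.*

*Proof.* Let $k=\lfloor1/(4\alpha)\rfloor\ge5$. Take $k$ ordinary resources with utilities $(1,\,1+1/k)$ and one further resource with utilities $(1,0)$. Set $p(r)=\alpha\max_iu_i(r)$.

Suppose an equitable plan sells at most $k/4$ resources. Its revenue is at most $1/8$. Let $a=|S_1|$, and let $b$ be the number of ordinary resources in $S_2$. Then
$$|a-b-b/k|\le1/8\qquad\text{and}\qquad 3k/4\le a+b\le k+1.$$
These give $3k/8-9/16\le b\le k/2+9/16$, so $b/k\in[1/4,3/4]$. This contradicts the first inequality, because $a-b$ is an integer. ∎

### 3.3 From Small Envy to No Envy

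**Lemma 1.** *Let $A_1,\dots,A_n$ have envy at most $\varepsilon$. In polynomial time one can find a permutation $\pi$ and numbers $t_1,\dots,t_n\in[0,(n-1)\varepsilon]$ with*
$$u_i(A_{\pi(i)})+t_{\pi(i)}\ge u_i(A_j)+t_j\qquad\text{for all }i,j.\tag{1}$$
*In particular, if the resources outside the bundles raise at least $n^2\varepsilon$, then selling them gives an envy-free plan with $W_i\ge u_i(A_i)$ for all $i$.*

*Proof.* Let $\pi$ maximize $\sum_iu_i(A_{\pi(i)})$. By duality for the assignment problem, (1) has a nonnegative solution $t$. Choose one with minimum sum. Then $\min_jt_j=0$.

Suppose a nonempty proper set $I$ of indices satisfies $t_j>t_k+\varepsilon$ for all $j\in I$ and $k\notin I$. Each agent $j\in I$ then strictly prefers $A_j$ with $t_j$ to every $A_k$ with $t_k$, for $k\notin I$. Hence $\pi(I)=I$, and the inequalities (1) with $i\in I$ and $j\notin I$ are strict. Slightly lowering $t$ on $I$ preserves (1), a contradiction.

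Thus consecutive values in the sorted vector $t$ differ by at most $\varepsilon$. For the last statement, pay these amounts and split the remaining revenue equally. ∎

## 4 A Nearly Quadratic Lower Bound

The construction uses two layers of utility. A coarse layer forces the agents of a group to hold equally many resources from each class. A fine layer lets just two agents rule out every small positive count for one class. Two agents can thereby block a class that is large enough to serve the whole group.

**Theorem 1.** *For $n\ge2$ and $L\ge64$,*
$$\sigma(n,\alpha)=\Omega\!\left(nL\cdot\min\left\{\frac n{\log n},\frac L{\log^2L}\right\}\right).$$
*This holds even if all agents have the same total utility and $p(r)=\alpha\max_iu_i(r)$ for all $r$.*

*Proof.* Let $\nu\ge2$ be the largest even integer that is at most $\min\{n,\,L/(4\log L)\}$. Set
$$h=\left\lfloor\frac{L}{4\log(3\nu)}\right\rfloor\ge1,\qquad z=\nu h,\qquad F=(3\nu)^{2h},\qquad M=(z+1)F.$$
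We have $\log F\le L/2$ and $z+1\le L^2$. Also $2+(\nu+2)\log L\le L/2$, since $L\ge64$. Therefore
$$4M(z+1)^{\nu/2}\le1/\alpha.\tag{2}$$

There is a map $f:[z]\to[F]$ under which all subsets of size at most $h$ have distinct sums. Indeed, there are at most $(ez/h)^h=(e\nu)^h$ such subsets. Under a uniformly random $f$, two distinct subsets have equal sums with probability at most $1/F$, and $(e\nu)^{2h}<F$.

(A) *The instance.* Form $g=\lfloor n/\nu\rfloor$ groups of $\nu$ agents. Each group has its own resources, and its members assign utility $0$ to all other resources.

The resources of a group form classes $X_1,\dots,X_{\nu/2}$, each a copy of $[z]$. Its members form $\nu/2$ pairs. For $r\in X_a$, set $w(r)=(z+1)^{a-1}$, and for a member $i$ set
$$u_i(r)=\begin{cases}Mw(r)+f(r)&\text{if $i$ belongs to pair $a$,}\\ Mw(r)&\text{otherwise.}\end{cases}$$
Agents outside the groups copy the utility function of the first agent. All agents have the same total utility.

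The sum of $\max_iu_i(r)$ over the resources of one group is at most
$$M\big((z+1)^{\nu/2}-1\big)+\tfrac\nu2zF\le2M(z+1)^{\nu/2}.$$
By (2), the resources of one group raise at most $1/2$.

(B) *Envy-free plans.* Fix an envy-free plan. Its revenue is at most $g/2$, so in at least $g/2$ groups the members together receive less than $1$. Consider such a group, and extend its $w$ by zero to the other resources. Since utilities are integers,
$$u_i(S_i)\ge u_i(S_j)\qquad\text{for every member $i$ and every agent $j$.}\tag{3}$$
The $f$-terms contribute less than $M$ to any utility. Thus (3) implies $w(S_i)\ge w(S_j)$.

In particular, $w(S_i)$ is the same for all members. Its digits in base $z+1$ are the numbers $|S_i\cap X_a|$. Hence all members hold the same number of resources from $X_a$, and this number is at most $z/\nu=h$.

The two agents of pair $a$ have identical utility functions. By (3), their parts of $X_a$ have equal $f$-sums. These parts are disjoint and have size at most $h$, so both are empty. Therefore $w(S_i)=0$ for all members, and hence $w(S_j)=0$ for all agents. All $\nu^2h/2$ resources of the group are sold.

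(C) *Counting.* The plan sells at least $g\nu^2h/4\ge n\nu h/8$ resources. This is $\Omega(nL\nu/\log(3\nu))$, and the choice of $\nu$ gives the claim. ∎

## 5 Logarithmically Many Sales Suffice

A *$k$-sunflower* consists of $k$ distinct sets whose pairwise intersections all equal one set, called the core. We use two known results.

- Bell, Chueluecha and Warnke [4], building on [2]: there is a constant $C$ such that, for $k,s\ge2$, every family of at least $(Ck\log s)^s$ sets of size $s$ contains a $k$-sunflower.
- Bucić, He and Lee [11, Theorem 1]: for $k\ge3$, a family of subsets of a $K$-element set without a $k$-sunflower has at most $3\big(2-\frac1{16k^3}\big)^K$ members.

**Lemma 2.** *Let $k\ge2$, $\varepsilon\in(0,1]$ and $H=n\log(kn/\varepsilon)$. Every finite set of resources with utilities in $[0,1]$ has disjoint subsets $A_1,\dots,A_k$ such that*
$$|u_i(A_a)-u_i(A_{a'})|\le\varepsilon\qquad\text{for all }i,a,a',$$
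*and these subsets leave out at most $K(k,\varepsilon)=O(\min\{kH\log H,\ k^3H\})$ resources.*

*Proof.* Let $\delta=\varepsilon/(2kn)$. A *block* is a $k$-tuple of disjoint sets, not all empty, whose utilities lie within $\delta$ of each other for every agent.

(A) *Finding blocks.* Color each set $S$ by the vector $(\lfloor u_i(S)/\delta\rfloor)_{i\le n}$. Removing the core from a monochromatic $k$-sunflower gives a block.

Choose $s=O(H)$ with $2^s\ge(s/\delta+1)^n$, and let $K=\lceil2Cks\log s\rceil$. Any $K$ resources have at least $(K/s)^s\ge2^s(Ck\log s)^s$ subsets of size $s$. These use at most $2^s$ colors, so some color contains a $k$-sunflower.

Alternatively, the $2^K$ subsets of $K$ resources use at most $(K/\delta+1)^n$ colors. For a suitable $K=O(k^3H)$, this number is less than $\frac13\,2^{K/(32k^3)}$. The largest color class then contains a $k$-sunflower by [11]. (For $k=2$, any two distinct sets form one.)

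Using the smaller value of $K$, extract disjoint blocks $(B^b_a)_{a\in\mathbb Z_k}$ until fewer than $K$ resources remain.

(B) *Balancing the errors.* Let $e^b_{i,a}=u_i(B^b_a)-\frac1k\sum_{a'}u_i(B^b_{a'})$. Consider the following system in variables $y_{b,c}\ge0$, where $c\in\mathbb Z_k$:
$$\sum_cy_{b,c}=1\quad\text{for all }b,\qquad\sum_{b,c}y_{b,c}\,e^b_{i,a+c}=0\quad\text{for all }i,a.$$
The uniform choice is feasible. In a basic feasible solution, at most $nk$ blocks have more than one positive variable.

For each $b$, choose $c(b)$ with $y_{b,c(b)}>0$, and set $A_a=\bigcup_bB^b_{a+c(b)}$. Rounding a fractional block changes each sum by at most $\delta$. Thus $u_i(A_a)$ is within $nk\delta=\varepsilon/2$ of its average over $a$. ∎

**Theorem 2.** *For all $n\ge2$ and $\alpha\in(0,1]$, we have $\sigma(n,\alpha)=O(\min\{n^2\ell\log(n\ell),\ n^4\ell\})$.*

*Proof.* Apply Lemma 2 to $R\setminus\{r^*\}$ with $k=n$ and $\varepsilon=\alpha/n^2$. Here $H\le4n\ell$. Sell $r^*$ and the resources left out. The revenue is at least $\alpha=n^2\varepsilon$, so Lemma 1 applies. ∎

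**Corollary 1.** *The bounds of Theorems 1 and 2 also hold for the number of conversions needed for envy-freeness in the model of [21].*

*Proof.* In the instance of Theorem 1, the converted resources are worth at most $1/2$ in total to each agent. Hence (3) holds in every group, and the same proof applies.

For the upper bound we use the reserve construction of [21]. We may assume $|R|\ge n$, since otherwise we convert everything. We may also assume that all utilities are positive: perturb them and pass to a subsequence along which the converted set and the bundles are fixed and the fractional shares converge.

Choose distinct resources $r_1,\dots,r_n$ maximizing $\sum_i\log u_i(r_i)$. Duality gives numbers $a_i$ and $b_r\ge0$ with $a_i+b_r\ge\log u_i(r)$. Equality holds for $r=r_i$, and $b_r=0$ for unmatched $r$. Rescale each $u_i$ by $2^{-a_i}$, which does not affect envy in this model. Now unmatched resources have utilities at most $1$, while $u_i(r_i)\ge1$ and $u_i(r_i)\ge u_j(r_i)$ for all $j$.

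Apply Lemmas 2 and 1 to the unmatched resources with $k=n$ and $\varepsilon=\alpha/n$. Convert all resources outside the bundles. If Agent $i$ is due the payment $t\le\alpha$, give her the fraction $t/(\alpha u_i(r_i))$ of $r_i$. This is worth $t$ to her and at most $t$ to anyone else. Split all remaining converted material equally. ∎

## 6 A Randomized Algorithm

Lemma 2 equalizes $n$ utility functions at once, and the search space has size exponential in $n$. Our algorithm avoids this by letting the agents choose from a random menu of polynomial size. When their choices cannot be made disjoint, the conflict points to a resource that should be set aside.

**Theorem 3.** *Given a rational instance and its recovery rate $\alpha$, a randomized algorithm always returns an envy-free plan with $O(n^3\ell^2\log^3(n\ell))$ sales. Its expected running time is polynomial in the input size and $1/\alpha$.*

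We first reduce the number of resources.

**Lemma 3.** *For utilities in $[0,1]$ and $\varepsilon\in(0,1]$, one can find in polynomial time bundles with envy at most $\varepsilon$ that leave out at most $2n^5/\varepsilon^2$ resources.*

*Proof.* Fix for each agent a strict order refining her utilities, and let $\delta=\varepsilon^2/n^3$. While at least $n$ resources are available, let $y_i^1\ge\dots\ge y_i^n$ be Agent $i$'s highest utilities among them, and put $\Delta_i=y_i^1-y_i^n$.

If some $\Delta_i>\delta$, set aside Agent $i$'s best $n-1$ resources. This lowers $y_i^1$ by more than $\delta$. Hence at most $n^2/\delta$ resources are set aside in total.

Otherwise, perform a *round*. Run the eating procedure of Bogomolnaia and Moulin [7] for one time unit: every agent eats her best available resource at unit speed. Decompose the outcome into a lottery over polynomially many matchings $(r_1,\dots,r_n)$. In each matching, $u_i(r_i)\ge y_i^n$, and every agent's best resource is allocated.

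Define $X_{ij}=\max\{u_i(r_j),y_i^n\}-u_i(r_i)$. Then $|X_{ij}|\le\Delta_i$. Also $\mathbb E X_{ij}\le0$, because at every moment Agent $i$ likes what she eats at least as much as what Agent $j$ eats.

Let $e_{ij}=\max\{0,u_i(A_j)-u_i(A_i)\}$ for the current bundles. The round replaces $e_{ij}^2$ by at most $(e_{ij}+X_{ij})^2$. Hence some matching in the lottery increases $\sum_{i,j}e_{ij}^2$ by at most $n\sum_i\Delta_i^2$. Allocate this matching.

After $n$ rounds, Agent $i$'s current best $n$ resources are gone. By telescoping, her values $\Delta_i$ sum to at most $n$ over all rounds. At the end, $\sum_{i,j}e_{ij}^2\le n^3\delta=\varepsilon^2$, and at most $n^2/\delta+n$ resources are left out. ∎

The next lemma is the main step.

**Lemma 4.** *Let $v_1,\dots,v_n$ be additive utilities with values in $\{0,\dots,D\}$ on single resources, where $D\ge1$. There is*
$$K=O\big(n^3\log^2(nD)\,\log^3(n\log(nD))\big)$$
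*such that, from any $K$ resources, one can find $n$ disjoint nonempty bundles without envy in expected time polynomial in $n$ and $D$.*

*Proof.* Choose an integer $b=O(n\log(nD))$ with $b\ge400n(1+\ln(1+bD))$. Set
$$\rho=\lceil2\log b\rceil,\qquad s=\rho b,\qquad K=32n\rho s^2,\qquad\lambda=b/K,\qquad\mu=s/K.$$
Note that $s2^{-\rho}\le1/16$ and $\lambda\le1/4$. Write $v(r)=(v_1(r),\dots,v_n(r))$.

We maintain a pool $U$ with $K/2\le|U|\le K$. A *sample* is a multiset in which the resources of $U$ have independent $\mathrm{Poisson}(\mu)$ multiplicities. (To draw a multiplicity exactly, propose $j$ with probability $(1-\mu)\mu^j$ and accept with probability $1/j!$.)

Let $Y$ be the utility vector of a sample. Let $Z_U$ be defined in the same way with $\lambda$ in place of $\mu$. Then $Y$ is distributed as a sum of $\rho$ independent copies of $Z_U$. Call $r\in U$ *conspicuous* if the total variation distance between $Z_U+v(r)$ and $Z_U$ exceeds $1/2$. This notion is used only in the analysis.

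(A) *Few conspicuous resources can be removed.* Each coordinate of $Z_U$ is a nonnegative integer with mean at most $bD$. Hence its entropy in nats is at most $1+\ln(1+bD)$, and $\operatorname{Ent}(Z_U)\le b/400$.

Let $N_r$ be the multiplicity of $r$ in $Z_U$. Then
$$\operatorname{Ent}(Z_U)-\operatorname{Ent}(Z_{U\setminus\{r\}})=I(N_r;Z_U)\ge0.$$
Conditioned on $N_r=1$, the law of $Z_U$ is that of $Z_{U\setminus\{r\}}+v(r)$. This is within distance $\lambda$ of the law of $Z_U+v(r)$. If $r$ is conspicuous, Pinsker's inequality therefore gives
$$I(N_r;Z_U)\ge\lambda e^{-\lambda}\cdot2\left(\tfrac12-\lambda\right)^2\ge\lambda/11.$$
Thus any sequence of removals contains at most $11K/400$ resources that are conspicuous when removed.

(B) *The other resources are hard to detect.* Suppose $r$ is not conspicuous. We claim that, for every set $E$ of vectors,
$$\Pr[r\text{ is in the sample and }Y\in E]\le\mu\big(\rho\Pr[Y\in E]+2^{-\rho}\big).\tag{4}$$
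The left side is at most the expectation of the multiplicity of $r$ times the indicator of $Y\in E$. For Poisson multiplicities, this expectation equals $\mu\Pr[Y+v(r)\in E]$.

Let $\varphi$ be the law of $Z_U$. Put $\varphi_1(x)=\min\{\varphi(x),\varphi(x+v(r))\}$ and $\varphi_0=\varphi-\varphi_1$. Then $\varphi_0$ has mass at most $1/2$, and the translate of $\varphi_1$ by $v(r)$ is pointwise at most $\varphi$. In terms of convolutions,
$$\varphi^{*\rho}=\varphi_0^{*\rho}+\sum_{j=0}^{\rho-1}\varphi_0^{*j}*\varphi_1*\varphi^{*(\rho-1-j)}.$$
The first term has mass at most $2^{-\rho}$. Each other term, translated by $v(r)$, is pointwise at most $\varphi^{*\rho}$. This proves (4).

(C) *One attempt.* Call a sample *regular* if it has no repeated resource and has between $1$ and $2s$ elements. A sample is irregular with probability at most $K\mu^2/2+e^{-s/2}+1/s\le1/8$.

Let $J=n(2sD+1)$ and $T=\lceil J\log(J2^K+1)\rceil+1$. Draw $T$ samples and put the regular ones on a menu. Repeat the following while the menu is nonempty.

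1. The agents in turn try to pick one of their favorite sets on the menu that is disjoint from the earlier picks.
2. If all succeed, return the picks. They are nonempty and without envy.
3. Otherwise, let $i$ be the first agent who fails, let $y$ be her highest utility on the menu, and let $C$ be the union of the earlier picks. Record $(i,y,C)$, and delete all sets $S$ with $v_i(S)=y$ from the menu.

In Step 3, we have $|C|\le2sn$, and $C$ meets every deleted set. No pair $(i,y)$ is recorded twice, so there are at most $J$ records.

If the menu becomes empty, we obtain a list of records. For a vector $x$, let $C(x)$ be the set in the first record $(i,y,C)$ with $x_i=y$, or the empty set if there is none. Every regular sample $S$ that we drew meets $C(v(S))$. Now draw one fresh sample $S'$. If it meets $C(v(S'))$, remove one resource of this intersection from $U$. This ends the attempt.

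(D) *Progress.* We use the counting argument known as Occam's razor [6]. Call a list *bad* if, with probability more than $1/2$, a fresh sample $S$ is regular and misses $C(v(S))$. A fixed bad list is produced with probability at most $2^{-T}$. There are at most $(J2^K+1)^J$ lists. Hence the attempt produces a bad list with probability at most $1/2$.

Fix a list that is not bad. Then $S'$ meets $C(v(S'))$ with probability at least $1-\frac12-\frac18=\frac38$. Apply (4) to $E=\{x:r\in C(x)\}$ and sum over the resources $r$ that are not conspicuous. The intersection contains such a resource with probability at most
$$\mu\rho\cdot2sn+s2^{-\rho}\le\tfrac1{16}+\tfrac1{16}.$$
So a conspicuous resource is removed with probability at least $1/4$. Altogether, whatever the current pool is, an attempt succeeds or removes a conspicuous resource with probability at least $1/8$.

Start with all $K$ resources, and make attempts until one succeeds or $K/2$ have been made. By (A), the expected number of attempts is at most $8(11K/400+1)\le K/4$. By Markov's inequality, we succeed with probability at least $1/2$. On failure, restore the pool and restart. Each attempt takes expected time polynomial in $n$ and $D$. ∎

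*Proof of Theorem 3.* Sell $r^*$, and apply Lemma 3 to the other resources with $\varepsilon=\alpha/(2n^2)$. On the at most $2n^5/\varepsilon^2$ resources left out, define $v_i(r)=\lfloor Du_i(r)\rfloor$ with $D=\lceil2n^5/\varepsilon^3\rceil$. Apply Lemma 4 repeatedly until fewer than $K$ of them remain, and sell those.

The agentwise unions of the extracted bundles have no envy under $v$. Thus they have envy at most $\varepsilon$ under $u$. Together with the bundles from Lemma 3, the envy is at most $2\varepsilon=\alpha/n^2$, and Lemma 1 completes the plan. Finally, $\log(nD)=O(\ell)$. ∎

## 7 Envy-Freeness with Approximate Pareto Optimality

The bundles in Theorem 2 look almost equal to everybody, so they do not exploit differences in taste. We now recover these gains.

**Theorem 4.** *For every instance and every $\eta\in(0,1]$, there is an envy-free plan with $(n/\eta)^{O(1)}\ell^2$ sales and the following property, provided that some utility is positive. Every fractional division of $R\setminus S_0$ and of the revenue $p(S_0)$, with welfares $W_1',\dots,W_n'$, satisfies*
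$$\frac1n\sum_{i=1}^n\frac{W_i'}{W_i}\le1+\eta.$$
*In particular, no such division improves every agent, or the geometric mean of the welfares, by a factor above $1+\eta$.*

*Proof.* Set
$$\theta=\frac1{\lceil16/\eta\rceil},\qquad T=(n/\theta)^2,\qquad Q=(1+\theta)^2T^2,\qquad\varepsilon=\frac{\theta\alpha}{3n^2Q},$$
$$K'=n+nK(Q,\varepsilon)+K(n,\varepsilon),\qquad G=8nTK'.$$
We take the bounds $K(\cdot,\cdot)$ to be integers. By the second bound in Lemma 2, both $K'$ and $G$ are $(n/\eta)^{O(1)}\ell$.

(A) *Making all resources small.* Sell $r^*$ and the $G$ highest-priced other resources, or all of them if there are fewer. Let $U$ denote the unsold resources. While some $i$ and $r\in U$ satisfy $u_i(r)>(u_i(U)+\alpha)/G$, sell $r$.

Such a sale multiplies $u_i(U)+\alpha$ by less than $1-1/G$. It can only occur when this quantity lies in $[\alpha,G)$. Hence each agent causes at most $G\ln(G/\alpha)+1$ sales.

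Let $P\ge\alpha$ be the revenue so far. Every $r\in U$ has $p(r)\le P/G$. Keep $\theta P$ in reserve, and divide $(1-\theta)P$ into coins of value at most $\min\{1,P/G\}$. Let $X$ consist of $U$ and the coins, which all agents value at face value. Then $u_i(r)\le2u_i(X)/G$ for all $i$ and all $r\in X$.

(B) *Copies of efficient bundles.* Let $x$ be a fractional allocation of $X$ maximizing $\prod_iu_i(x_i)$. It is envy-free [13, 23], so $u_i(x_i)\ge u_i(X)/n\ge\alpha/(2n)$. First-order optimality gives
$$\sum_i\frac{u_i(x'_i)}{u_i(x_i)}\le n\qquad\text{for every fractional allocation }x'\text{ of }X.\tag{5}$$
Choose $x$ as a vertex of the polytope of allocations with these utilities. Then at most $n$ elements are shared. Set them aside.

For each $j$, apply Lemma 2 to the elements wholly owned by Agent $j$, with $Q$ parts and error $\varepsilon$. Call the parts *copies of type $j$*. Let $a_{ij}$ be their average utility for Agent $i$. Then $Qa_{ij}\le u_i(x_j)\le u_i(x_i)$, and
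$$Qa_{ii}\ge u_i(x_i)-\frac{2K'u_i(X)}G\ge\Big(1-\frac1{4T}\Big)u_i(x_i).$$
Therefore $a_{ii}>0$ and $a_{ij}\le\big(1+\frac1{3T}\big)a_{ii}$.

(C) *Choosing from menus.* We run $T$ rounds. Let $e_j$ be the number of times type $j$ has been chosen so far, minus the number of completed rounds. In each round, option $j$ consists of $T-e_j$ copies of type $j$. Each Agent $i$ chooses an option maximizing $(T-e_j)a_{ij}$.

We claim that $\|e\|_2^2\le n^2t$ after $t$ rounds. This implies $|e_j|\le n\sqrt T=\theta T$ throughout.

Assume the claim holds before a round. If $e_j\ge e_i+1$, then
$$(T-e_j)a_{ij}\le(T-e_i-1)\Big(1+\frac1{3T}\Big)a_{ii}<(T-e_i)a_{ii}.$$
Hence Agent $i$ chooses a type $j$ with $e_j\le e_i$. The change $d$ of $e$ in this round thus satisfies $\langle e,d\rangle\le0$ and $\|d\|_2^2\le n^2$, which proves the claim.

Each type is chosen at most $(1+\theta)T$ times, with at most $(1+\theta)T$ copies each time. So the $Q$ copies suffice, and no agent receives more than $Q$ copies. Measured by the averages $a_{ij}$, nobody envies anybody, and Agent $i$ receives at least
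$$(1-\theta)T^2a_{ii}\ge(1-4\theta)u_i(x_i).$$
The true utility of each bundle differs from this measure by at most $Q\varepsilon\le\theta u_i(x_i)$.

(D) *Completing the plan.* Distribute the elements of the unused copies by Lemma 2, with $n$ parts and error $\varepsilon$. The total envy is at most $3Q\varepsilon=\theta\alpha/n^2$. At most $K'$ elements of $X$ remain unallocated. Sell the resources among them and return the coins among them to the reserve. By Lemma 1, the reserve yields an envy-free plan with $W_i\ge(1-5\theta)u_i(x_i)$. The total number of sales is $O(nG\ln(G/\alpha))=(n/\eta)^{O(1)}\ell^2$.

The last sales raise at most $K'P/G\le\theta P$, so $p(S_0)\le(1+\theta)P$. Any fractional division of $R\setminus S_0$ and of $p(S_0)$, scaled by $\frac{1-\theta}{1+\theta}$, can therefore be realized within $X$. By (5),
$$\frac1n\sum_i\frac{W_i'}{W_i}\le\frac{1+\theta}{(1-\theta)(1-5\theta)}\le1+\eta.$$
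The final statement follows from the inequality of arithmetic and geometric means. ∎

## 8 Outlook

For a fixed number of agents, low prices increase the number of sales needed for envy-freeness only logarithmically. When prices are very low, the cost of each further halving is nearly quadratic in the number of agents. Three questions remain open.

1. **Many agents.** When $n$ is much larger than $L$, our lower bound is $\Omega(nL^2/\log^2L)$. The upper bounds are $O(n/\alpha)$ and Theorem 2, and the latter is the better one only once $1/\alpha$ exceeds $n$ by a polylogarithmic factor. Do $n\cdot\ell^{O(1)}$ sales always suffice?
2. **Computation.** Theorem 3 sells more than Theorem 2, and we have no polynomial-time version of Theorem 4. Can these gaps be closed? Time polynomial in $L$ looks harder: with $L^{O(1)}$ sales, already two identical agents would give number balancing with error $2^{-k^{\Omega(1)}}$ on $k$ numbers, far beyond the method of Karmarkar and Karp [18].
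3. **Exact efficiency.** Proposition 1 achieves exact Pareto optimality for two agents, relative to the sold set. Can this be done for more agents with a number of sales independent of $|R|$?

## References

[1] N. Alon, A. Shpilka, C. Umans. On sunflowers and matrix multiplication. *Computational Complexity*, 2013.

[2] R. Alweiss, S. Lovett, K. Wu, J. Zhang. Improved bounds for the sunflower lemma. *Annals of Mathematics*, 2021.

[3] J. Beck, T. Fiala. "Integer-making" theorems. *Discrete Applied Mathematics*, 1981.

[4] T. Bell, S. Chueluecha, L. Warnke. Note on sunflowers. *Discrete Mathematics*, 2021.

[5] V. Bilò, E. Markakis, C. Vinci. Achieving envy-freeness through items sale. *ESA*, 2024.

[6] A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Occam's razor. *Information Processing Letters*, 1987.

[7] A. Bogomolnaia, H. Moulin. A new solution to the random assignment problem. *Journal of Economic Theory*, 2001.

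[8] S. Brams, A. Taylor. *Fair Division: From Cake-Cutting to Dispute Resolution*. Cambridge University Press, 1996.

[9] R. Bredereck, B. Sun, E. Briman, N. Talmon. Adjusted Winner: from splitting to selling. arXiv:2602.12231, 2026.

[10] J. Brustle, J. Dippel, V. Narayan, M. Suzuki, A. Vetta. One dollar each eliminates envy. *EC*, 2020.

[11] M. Bucić, F. He, H. Lee. Proof of the Erdős–Szemerédi sunflower conjecture. arXiv:2610.26686, 2026.

[12] B. R. Chaudhury, T. Kavitha, K. Mehlhorn, A. Sgouritsa. A little charity guarantees almost envy-freeness. *SIAM Journal on Computing*, 2021.

[13] E. Eisenberg, D. Gale. Consensus of subjective probabilities: the pari-mutuel method. *Annals of Mathematical Statistics*, 1959.

[14] P. Erdős, A. Sárközy. Arithmetic progressions in subset sums. *Discrete Mathematics*, 1992.

[15] U. Feige, Y. Gafni. Fair allocation with optional selling. arXiv:2608.24600, 2026.

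[16] D. Halpern, N. Shah. Fair division with subsidy. *SAGT*, 2019.

[17] C. Jin. Memory reallocation with polylogarithmic overhead. arXiv:2602.15417, 2026.

[18] N. Karmarkar, R. M. Karp. The differencing method of set partitioning. Technical report, UC Berkeley, 1982.

[19] J. Karp, A. Kazachkov, A. Procaccia. Envy-free division of sellable goods. *AAAI*, 2014.

[20] Y. Kawase, K. Makino, H. Sumita, A. Tamura, M. Yokoo. Towards optimal subsidy bounds for envy-freeable allocations. *AAAI*, 2024.

[21] R. Luan, M. Li, X. Bei. Fair division with convertible resources. arXiv:2612.18418, 2026.

[22] F. Sandomirskiy, E. Segal-Halevi. Efficient fair division with minimal sharing. *Operations Research*, 2022.

[23] H. Varian. Equity, envy, and efficiency. *Journal of Economic Theory*, 1974.
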